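# Optimal Model Order and Near-Optimal Sample Complexity for Nonparametric Compositional Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of nested expectations over a reproducing kernel Hilbert space (RKHS). For non-convex objectives and a Lipschitz kernel in $p$ dimensions, Bedi, Koppel, Rajawat and Sanyal reach squared gradient norm $\delta$ with $O(\delta^{-2})$ samples and $O(\delta^{-p})$ kernel terms. Variance reduction lowers the sample count to $O(\delta^{-3/2})$ when the sampled functions are smooth. We show that $O(\delta^{-1}\log^3(1/\delta))$ samples and $O(\delta^{-p/(p+1)})$ terms suffice simultaneously. The first bound is optimal up to the logarithm and the second up to a constant. The result holds at every fixed nesting depth, for arbitrary intermediate dimensions, and for sampled functions that are only Lipschitz. The guarantee is also global: up to a small additive error, no function in the RKHS improves on the output at a slope above $O(\sqrt\delta)$. The estimator requires global optimization. The optimal model order alone is attained by a one-pass, polynomial-time method, which is also sample-optimal for strongly convex objectives.

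## I. Introduction

In compositional stochastic programming, an expectation is passed through a further random nonlinear function [2]. Such objectives arise when a learner penalizes the dispersion of its loss. If the decision variable lies in an RKHS, accuracy has two costs: the number $T$ of samples, and the number $M$ of kernel terms in the solution, called the model order.

Bedi et al. [1] bound both costs for their algorithm COLK, which tracks the inner expectation and compresses its iterates as in [3]. For a Lipschitz kernel on a compact subset of $\mathbb R^p$, they obtain $T=O(\delta^{-1}\log(1/\delta))$ and $M=O(\delta^{-2p})$ in the strongly convex case. In the non-convex case they obtain $T=O(\delta^{-2})$ and $M=O(\delta^{-p})$. For $p\ge2$, neither model order bound is better than keeping every sample.

The sample cost has been studied extensively for vector variables. Momentum methods need $O(\delta^{-2})$ samples [4]–[6]. Variance reduction needs $O(\delta^{-3/2})$ if the sampled functions are smooth [7], [8]. Both exponents are optimal for general stochastic first-order oracles [9], so a better rate must leave that model.

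For a single expectation of a loss of a linear predictor, dimension-free bounds on bounded sets appear in [10], [11]. Closest to our sample bound, Arora et al. [12] state a gradient-norm rate of $\tilde O(T^{-1/2})$, plus a privacy term, for smooth single-level losses of this kind. They argue through uniform convergence of gradients. Section III-C shows why that route is unavailable here.

On the memory side, leverage-score sampling [13], [14] and randomly pivoted Cholesky [15] select dictionaries whose size follows the kernel spectrum up to a logarithmic factor. Continuous volume sampling [16] avoids that factor, but draws from a joint law defined by the input distribution. These works concern quadrature, interpolation and matrix approximation.

Our contributions are as follows.

- We construct, in one pass, a dictionary that serves every objective in the class. For Lipschitz kernels its size is $O(\delta^{-p/(p+1)})$ (Theorem 1).
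- On this dictionary, the updates of [1] need $O(1/\delta)$ samples for strongly convex objectives (Theorem 2) and $O(\delta^{-2})$ for non-convex ones (Proposition 1). These sample rates are known for vector variables. The gain is in model order.
- Our main result reduces the non-convex sample cost to $O(\delta^{-1}\log^3(1/\delta))$ with the same dictionary. It also strengthens stationarity to a global inequality that needs no differentiability of the objective (Theorem 3).
- We prove that $\Omega(1/\delta)$ samples and $\Omega(\delta^{-p/(p+1)})$ terms are necessary (Theorem 4).

Several ingredients come from earlier work. The first phase of the dictionary rule is the rejection sampler of [15], and the determinant calculation follows [17]. Sampling at random after removing a coarse approximation is an idea of Makovoz [18]. The global inequality is an approximate form of Ekeland's principle [19]. Accumulating quadratic penalties is the device of Borwein and Preiss [20], and it is used for convex stochastic problems in [21], [22]. Uniform convergence on balls with a fixed nonzero center is used in [23], and chaining for composed classes in [24]. The new step is to show that the penalty scheme needs no convexity once increments of the objective can be estimated at all scales, and that nested kernel objectives admit such estimates.

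**Notation.** We write $\|\cdot\|$ for the RKHS, Euclidean or operator norm, according to its argument, and $s_+=\max(s,0)$. The constant $C$ may change between occurrences. It depends only on the depth $q$ and on $U,L,\sigma,B$ in Assumptions 1–4. The notation $O(\cdot)$ may also hide other fixed problem parameters.

## II. Compositional Stochastic Programming in RKHS

Let $\mathcal H$ be a separable RKHS on $\mathcal X$ with measurable kernel $\kappa$. Put $\phi(x)=\kappa(x,\cdot)$, so that $f(x)=\langle f,\phi(x)\rangle$. A function has model order at most $M$ if it is a linear combination of $M$ elements $\phi(x_i)$.

We observe independent copies of a sample $z$, which contains an input $x\in\mathcal X$ and any labels. For $j=1,\dots,q$ we are given measurable maps
$$h_j(z;\cdot,\cdot):\mathbb R\times\mathbb R^{m_{j-1}}\to\mathbb R^{m_j},\qquad m_0=0,\quad m_q=1,$$
integrable in $z$. Define
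$$H_j(f,u)=\mathbb E\,h_j(z;f(x),u),\qquad u_j(f)=H_j(f,u_{j-1}(f)).$$
For $\lambda\ge0$, the objective is
$$R(f)=J(f)+\frac\lambda2\|f\|^2,\qquad J=u_q.\tag{1}$$

The problem of [1] is the case $q=2$, with $z=(\xi,\theta)$ for independent $\xi$ and $\theta$, with $x$ determined by $\xi$, and with
$$J(f)=\mathbb E_\theta\,\ell_\theta\big(\mathbb E_\xi\, h_\xi(f(x))\big).\tag{2}$$
Formulation (1) allows more levels and lets $f$ enter each of them.

**Example 1 (Risk-sensitive learning).** Let $z=(x,y)$, and let $l(t,y)\in[0,1]$ be a loss that is Lipschitz in $t$, such as a ramp loss. Let $\psi$ be Lipschitz, with Lipschitz derivative, and equal to $s_+^2$ on $[-1,1]$. Take
$$h_1=l(t,y),\qquad h_2=l(t,y)+\eta\,\psi(l(t,y)-u).$$
Then $J$ is the mean loss plus $\eta$ times its semivariance. Assumptions 2–4 below hold even if $l$ is neither convex nor differentiable. Other choices of $\psi$ give the higher central moments considered in [1].

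## III. Algorithm Development

We first fix a subspace and then optimize within it. Throughout, $\kappa(x,x)\le U^2$ and $0<\delta\le U^2$.

### A. Subspace Selection for Complexity Control

**Algorithm 1 (Dictionary selection).**

1. Start with an empty dictionary and read $n_0=\lceil U^2/\delta\rceil$ inputs. Keep each input $x$ with probability $\operatorname{dist}(\phi(x),V')^2/U^2$, where $V'$ is the span of the features kept so far.
2. If step 1 kept $N$ inputs, also keep the next $N+1$ inputs.
3. Return the span $V$ of the $M=2N+1$ kept features.

Let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. We measure the quality of $V$ by
$$\omega=\sup\{\mathbb E_x|g(x)|:\ g\perp V,\ \|g\|\le1\}.$$
COLK keeps every individual update close to its dictionary. A small $\omega$ is a weaker requirement, because it concerns only population averages.

### B. Functional Stochastic Quasi-gradient Descent

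For problem (2) with differentiable $h_\xi$ and $\ell_\theta$, we use the updates of [1] with $P$ in place of their compression step. Set $f_1=0$ and $\beta_1=1$. At step $t$, draw independent $\xi_t,\xi_t',\theta_t$ and put
$$\begin{aligned}
v_t&=(1-\beta_t)\big(v_{t-1}-h_{\xi_t}(f_{t-1}(x_t))\big)+h_{\xi_t}(f_t(x_t)),\\
f_{t+1}&=(1-\lambda\alpha_t)f_t-\alpha_t\big\langle h'_{\xi'_t}(f_t(x'_t)),\nabla\ell_{\theta_t}(v_t)\big\rangle P\phi(x'_t).
\end{aligned}\tag{3}$$
Only the dictionary inputs are retained. After the Gram matrix has been factored, each projection costs $O(M^2)$ operations.

### C. Recursive Regularization

To use fewer samples, we minimize empirical objectives. Given $qn$ fresh samples $z_{ji}$, define
$$\hat u_j(f)=\frac1n\sum_{i=1}^n h_j\big(z_{ji};f(x_{ji}),\hat u_{j-1}(f)\big),\qquad \hat R(f)=\hat u_q(f)+\frac\lambda2\|f\|^2.\tag{4}$$

With $n$ of order $1/\delta$, a stationary point may lie at distance of order $\sqrt n$ from the origin. Gradients do not converge uniformly at that radius, even for one smooth level. For example, let $x$ be uniform on $\{1,\dots,2n\}$, let $\phi(x)=(e_0+e_x)/\sqrt2$ with orthonormal $e_i$, and use the loss $1-\cos t$. Take $f=(\pi/\sqrt2)\sum e_x$, summed over the distinct observed inputs. Then $\|f\|=O(\sqrt n)$. The $e_0$-component of the empirical gradient at $f$ is $1/\sqrt2$, while that of the population gradient is at most half as large.

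We therefore compare only function values, and draw a fresh batch at each scale.

**Algorithm 2 (Recursive regularization).** The inputs are $\delta$, a positive bound $\Delta\ge R(0)-\inf R$, and a parameter $A>0$. Set
$$K=\max\{1,\lceil\log_2(A\Delta/\delta)\rceil\},\qquad n=\lceil K^2/\delta\rceil,\qquad a_k=2^k\delta/\Delta.$$

1. Obtain $V$ from Algorithm 1 and set $f_0=0$.
2. For $k=1,\dots,K$, form $\hat R$ from fresh samples. Let $f_k$ minimize
$$\hat R(f)+\sum_{j=1}^k a_j\|f-f_{j-1}\|^2$$
over $V$, to within $1/(na_k)$.
3. Return $\hat f=f_K$.

Step 2 can be done by a finite search. Its objective is a $C$-Lipschitz function plus $a\|f-c\|^2$, for known $c\in V$ and $a\ge a_k$. A net of $(1+Cn)^M$ points in the ball of radius $C/a$ around $c$ therefore suffices.

## IV. Convergence Analysis

The upper bounds in this section use the following assumptions.

**Assumption 1.** $\kappa(x,x)\le U^2$ for all $x$.

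**Assumption 2.** For all $j$ and $z$,
$$\|h_j(z;t,u)-h_j(z;t',u')\|\le L(|t-t'|+\|u-u'\|).$$

**Assumption 3.** For $j<q$ and all $f,u$, we have $\mathbb E\|h_j(z;f(x),u)-H_j(f,u)\|^2\le\sigma^2$.

**Assumption 4.** For $j\ge2$, the population map $H_j$ is differentiable in $u$, and
$$\|\partial_uH_j(f,u)-\partial_uH_j(f',u')\|\le B(\|f-f'\|+\|u-u'\|).$$

For problem (2), these follow from Assumptions 1 and 3–5 of [1]. We read the inner Lipschitz condition there in the scalar argument, as Appendix A of [1] does, and the variance bound as uniform in $f$. Assumption 4 asks for smoothness of the averaged outer function only, whereas [1] asks it of every $\ell_\theta$.

Put $\Lambda=L+L^2+\dots+L^q$. Induction on $j$ gives
$$\|u_j(f)-u_j(f')\|\le\Lambda\,\mathbb E_x|f(x)-f'(x)|\le\Lambda U\|f-f'\|.\tag{5}$$
Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E[\phi(x)\otimes\phi(x)]$, and define
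$$\mathcal I(\delta)=\sum_i\log(1+\nu_i/\delta)\le U^2/\delta .$$

**Table I.** Orders in $\delta$ for Lipschitz kernels on bounded subsets of $\mathbb R^p$. Accuracy is the mean squared distance to the minimizer for strongly convex (SC) objectives, and the mean squared gradient norm for non-convex (NC) ones.

| Result | Objective | Samples | Model order | Method |
|---|---|---|---|---|
| [1, Thm. 2] | SC | $\delta^{-1}\log(1/\delta)$ | $\delta^{-2p}$ | one pass |
| [1, Thm. 3] | NC | $\delta^{-2}$ | $\delta^{-p}$ | one pass |
| [7], [8] | NC, smooth samples | $\delta^{-3/2}$ | not controlled | one pass |
| Theorem 2 | SC | $\delta^{-1}$ | $\delta^{-p/(p+1)}$ | one pass |
| Proposition 1 | NC | $\delta^{-2}$ | $\delta^{-p/(p+1)}$ | one pass |
| **Theorem 3** | NC | $\delta^{-1}\log^3(1/\delta)$ | $\delta^{-p/(p+1)}$ | global search |
| Theorem 4 (lower bound) | SC, NC | $\delta^{-1}$ | $\delta^{-p/(p+1)}$ | any |

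We begin with the model order.

**Theorem 1.** *Algorithm 1 reads at most $2n_0+1$ samples and has the following properties.*

*(i) $\mathbb EM\le12\,\mathcal I(\delta)+1$, and $\mathbb P(M>12\,\mathcal I(\delta)+1+2s)\le e^{-s}$ for all $s>0$.*

*(ii) $\mathbb E\omega^2\le64\delta$. For every $f\in\mathcal H$,*
$$R(Pf)\le R(f)+\Lambda\omega\|Qf\|.$$
*Also, $\|Q\nabla R(f)\|\le\Lambda\omega$ at every $f\in V$ where $R$ is Gateaux differentiable.*

*(iii) If $\nu_i=O(i^{-b})$ with $b>1$, then $\mathcal I(\delta)=O(\delta^{-1/b})$. If $\kappa$ is Lipschitz on a bounded set $\mathcal X\subset\mathbb R^p$, then $\mathcal I(\delta)=O(\delta^{-p/(p+1)})$, uniformly over input distributions.*

The proof is in Appendix A. It also shows that, for Lipschitz kernels, replacing step 1 by a fixed net makes the bound $M=O(\delta^{-p/(p+1)})$ deterministic.

The next lemma controls empirical increments at all distances from a fixed center. Its constant does not depend on $p$ or on the dimensions $m_j$.

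**Lemma 1.** *Fix $c\in\mathcal H$, let $\hat R$ be as in (4), and put*
$$\mathcal E(g)=(\hat R-R)(c+g)-(\hat R-R)(c).$$
*Then, for every $a>0$,*
$$\mathbb E\sup_{g\in\mathcal H}\big\{|\mathcal E(g)|-a\|g\|^2\big\}\le\frac C{an}.$$

The proof is in Appendix B.

**Strongly Convex Objectives.** In this case one pass attains both optimal orders.

**Theorem 2.** *Consider problem (2) with differentiable $h_\xi,\ell_\theta$. Let $R$ be $\mu$-strongly convex, with minimizer $f^\star$. Run Algorithm 1, and then run (3) with*
$$\beta_t=\frac1t,\qquad\alpha_t=\frac2{\mu(t+t_0)},\qquad t_0=1+\frac{2\lambda}\mu.$$
*At $t=\lceil1/\delta\rceil$ we have $\mathbb E\|f_t-f^\star\|^2=O(\delta)$. The total number of samples is $O(1/\delta)$, and every iterate has model order at most $M$.*

**Non-Convex Objectives.** The same updates keep the sample rate of [1] with the smaller dictionary.

**Proposition 1.** *Consider problem (2) with differentiable $h_\xi,\ell_\theta$. Let $R$ be bounded below and have an $L_R$-Lipschitz gradient. Suppose $\delta\le1$ and $\lambda\delta\le1$. Run Algorithm 1, and then run (3) with $\alpha_t=\delta$ for all $t$ and $\beta_t=\delta$ for $t\ge2$. If $\tau$ is an independent uniform index in $\{1,\dots,\lceil\delta^{-2}\rceil\}$, then $\mathbb E\|\nabla R(f_\tau)\|^2=O(\delta)$.*

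Both results are proved in Appendix C. We now state the main result.

**Theorem 3.** *Consider problem (1) under Assumptions 1–4, with $R(0)-\inf R\le\Delta$. For any $A>0$, Algorithm 2 uses*
$$T\le\frac C\delta\log^3\Big(2+\frac{A\Delta}\delta\Big)$$
*samples. Its output $\hat f$ has model order at most $M$, which is bounded by Theorem 1.*

*(i) There is a random variable $\varepsilon\ge0$ with $\mathbb E\varepsilon^2\le C\delta$ such that*
$$R(\hat f)\le R(f)+\varepsilon\|f-\hat f\|+\frac{\varepsilon^2}A\qquad\text{for all }f\in\mathcal H.\tag{6}$$

*(ii) If $\nabla R$ is $L_R$-Lipschitz and $A=L_R$, then $\mathbb E\|\nabla R(\hat f)\|^2\le C\delta$.*

The proof is in Appendix D. Smoothness of $R$ in (ii) is also assumed for the non-convex theorem of [1], in its Lemma 3. After rescaling $\delta$, part (ii) replaces the pair $(T,M)=(\delta^{-2},\delta^{-p})$ of that theorem by
$$\big(\delta^{-1}\log^3(1/\delta),\ \delta^{-p/(p+1)}\big).$$

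Part (i) says more than stationarity. A small gradient is compatible with a poor local minimum, whereas (6) forces every substantially better function to be far away. It applies to non-differentiable objectives, and its additive term can be made polynomially small in $\delta$ without changing the order of $T$.

**Lower Bounds.** Neither exponent can be improved.

**Theorem 4.** *Fix $p\ge1$ and $\lambda\ge0$. Consider problems (2) on $[0,1]^p$ with a $1$-Lipschitz kernel and with constants $U=\sigma=B=\Delta=1$, $L=2$ and $L_R=2+\lambda$. Let $\delta$ be sufficiently small. Suppose a method uses $T$ samples and achieves $\mathbb E\|\nabla R(\hat f)\|^2\le\delta$ on all these problems. Then:*

*(i) $T\ge1/(72\delta)$.*

*(ii) On some problem, the expected model order of $\hat f$ is at least $c_p\delta^{-p/(p+1)}$, where $c_p>0$ depends only on $p$. This holds even if the centers may be placed anywhere.*

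*If $\lambda>0$, the same orders are necessary for $\mathbb E\|\hat f-f^\star\|^2\le\delta$ on the $(\lambda/2)$-strongly convex problems of this class.*

The proof is in Appendix E.

## V. Conclusion

For compositional learning with Lipschitz kernels, the worst-case model order is $\Theta(\delta^{-p/(p+1)})$, with or without convexity. It can be attained together with a sample count that is optimal for strongly convex objectives, and within a factor $O(\log^3(1/\delta))$ of optimal for non-convex ones.

We have not determined whether a logarithmic factor is necessary. Theorem 3 is also a statistical result: Algorithm 2 stores a batch at each stage, and the implementation given here takes time exponential in $M$. Our one-pass, polynomial-time guarantees are Theorems 1 and 2 and Proposition 1.

## Appendix A: Proof of Theorem 1

The sample count follows from $N\le n_0$.

*(i)* Condition on the first $n_0$ inputs. The probability that step 1 keeps exactly the index set $S$ is at most the product of the acceptance probabilities along $S$. By Gram–Schmidt, this product equals $U^{-2|S|}\det\mathbf K_S$, where $\mathbf K_S$ is the Gram matrix.

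Expand $\phi$ in an eigenbasis of $\Sigma$. Its coordinates are orthogonal in $L^2$, with second moments $\nu_i$. For a fixed set $S$ of size $k$, the Cauchy–Binet formula therefore gives
$$\mathbb E\det\mathbf K_S=k!\sum_{i_1<\dots<i_k}\nu_{i_1}\cdots\nu_{i_k}.$$
Since $\binom{n_0}kk!\le n_0^k$ and $n_0\le2U^2/\delta$,
$$\mathbb Ee^N\le\prod_i\Big(1+\frac{en_0\nu_i}{U^2}\Big)\le\prod_i\Big(1+\frac{6\nu_i}\delta\Big)\le e^{6\mathcal I(\delta)}.$$
Jensen's and Markov's inequalities give (i).

*(ii)* Let $V_t$ be the span after $t$ inputs of step 1, and put
$$\pi_t=\mathbb E_x\operatorname{dist}(\phi(x),V_t)^2/U^2.$$
This is the conditional probability of keeping the next input, and it is non-increasing in $t$. Let $\Pi=\sum_{t=0}^{n_0-1}\pi_t$, so that $\Pi\ge n_0\pi_{n_0}$.

An indicator $X$ with mean $\pi$ satisfies $\mathbb E2^{-X}\le e^{-\pi/2}$. Iterated conditioning gives $\mathbb E\exp(\Pi/2-N\log2)\le1$. As $s_+\le e^s$, it follows that $\mathbb E(\Pi/2-N\log2)_+\le1$. Hence
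$$\mathbb E\frac{\pi_{n_0}}{N+1}\le\frac1{n_0}\mathbb E\frac{\Pi}{N+1}\le\frac{2\log2+2}{n_0}\le\frac4{n_0}.\tag{7}$$

Now condition on step 1, and let $x_1,\dots,x_{N+1}$ be the inputs of step 2. Every $g\perp V$ vanishes at these inputs, so
$$\omega\le\sup_{g\perp V_{n_0},\ \|g\|\le1}\Big|\mathbb E_x|g(x)|-\frac1{N+1}\sum_i|g(x_i)|\Big|.$$
Let $\epsilon_i$ be independent random signs, and let $Q_0$ project onto $V_{n_0}^\perp$. Symmetrization and contraction [25, Lemma 6.3 and Theorem 4.12] each cost a factor $2$ in the $L^2$ norm. The conditional mean of $\omega^2$ is thus at most
$$16\,\mathbb E\Big\|\frac1{N+1}\sum_i\epsilon_iQ_0\phi(x_i)\Big\|^2=\frac{16U^2\pi_{n_0}}{N+1}.$$
With (7), this gives $\mathbb E\omega^2\le64\delta$.

By (5), $|J(f+g)-J(f)|\le\Lambda\omega\|g\|$ whenever $g\perp V$. The two remaining claims follow, since $\|Pf\|\le\|f\|$ for all $f$, and $Qf=0$ for $f\in V$.

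*(iii)* If $\nu_i\le ci^{-b}$, then
$$\mathcal I(\delta)\le\int_0^\infty\log(1+ct^{-b}/\delta)\,dt=(c/\delta)^{1/b}\int_0^\infty\log(1+t^{-b})\,dt,$$
and the last integral is finite.

For a Lipschitz kernel, $\|\phi(x)-\phi(x')\|^2=O(\|x-x'\|)$. The set $\mathcal X$ has a net of at most $k$ points with radius $O(k^{-1/p})$. Every feature is then within squared distance $O(k^{-1/p})$ of the span of the net's features. Therefore
$$k\nu_{2k}\le\sum_{i>k}\nu_i=O(k^{-1/p}),$$
and we may take $b=1+1/p$.

If step 1 is replaced by this net and step 2 keeps $k$ inputs, the argument of (ii) gives $\mathbb E\omega^2=O(k^{-1-1/p})$. Taking $k=\lceil\delta^{-p/(p+1)}\rceil$ yields the deterministic version. ∎

## Appendix B: Proof of Lemma 1

We use two published facts.

**(F1)** [26] For vectors $b_i$ in a Hilbert space and independent random signs $\epsilon_i$,
$$\mathbb P\Big(\Big\|\sum_i\epsilon_ib_i\Big\|>s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_i\|b_i\|^2}\Big).$$

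**(F2)** (Generic chaining and the majorizing measure theorem [27, Ch. 2].) Let $\mathcal T\subset\mathbb R^d$ be bounded and contain $0$. Let $(X_t)_{t\in\mathcal T}$ be a continuous real process with $X_0=0$ and
$$\mathbb P(|X_t-X_{t'}|>s)\le2\exp\big(-s^2/(2\|t-t'\|^2)\big).$$
Then $(\mathbb E\sup_t|X_t|^3)^{1/3}\le C_0\,\mathbb E\sup_t\langle\zeta,t\rangle$, where $\zeta$ is standard Gaussian and $C_0$ is universal.

*Step 1: decomposition.* Put
$$w_j=u_j(c+g)-u_j(c),\qquad\hat w_j=\hat u_j(c+g)-\hat u_j(c),\qquad e_j=\hat u_j(c)-u_j(c).$$
Then $\mathcal E(g)=\hat w_q-w_q$. Define
$$D_j(g)=\hat w_j-\big[H_j(c+g,\hat u_{j-1}(c+g))-H_j(c,\hat u_{j-1}(c))\big].$$
Given the batches of the lower levels, $D_j$ is a centered empirical process. We have $\hat w_1-w_1=D_1(g)$.

For $j\ge2$, abbreviate $u=u_{j-1}(c)$, $e=e_{j-1}$ and $w=w_{j-1}$. Then
$$\begin{aligned}
\hat w_j-w_j={}&D_j(g)+H_j(c+g,u+e+\hat w_{j-1})-H_j(c+g,u+e+w)\\
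&+\int_0^1\big[\partial_uH_j(c+g,u+w+se)-\partial_uH_j(c,u+se)\big]e\,ds.
\end{aligned}$$
Assumptions 2 and 4, together with (5), give
$$\|\hat w_j-w_j\|\le\|D_j(g)\|+L\|\hat w_{j-1}-w_{j-1}\|+B(1+\Lambda U)\|e_{j-1}\|\|g\|.$$
Iterating, we obtain
$$|\mathcal E(g)|\le Z(\|g\|)+S\|g\|,\tag{8}$$
where
$$Z(r)=C\sum_{j\le q}\sup_{\|g\|\le r}\|D_j(g)\|,\qquad S=C\sum_{j<q}\|e_j\|.$$
For $j<q$, Assumptions 2 and 3 and the independence of the batches give
$$(\mathbb E\|e_j\|^2)^{1/2}\le\sigma/\sqrt n+L(\mathbb E\|e_{j-1}\|^2)^{1/2}.$$
Thus $\mathbb ES^2\le C/n$.

*Step 2: one radius.* We claim that
$$\mathbb EZ(r)^3\le Cr^3n^{-3/2}.\tag{9}$$
Fix $j$, and let
$$b_i(g)=h_j\big(z_{ji};(c+g)(x_{ji}),\hat u_{j-1}(c+g)\big)-h_j\big(z_{ji};c(x_{ji}),\hat u_{j-1}(c)\big).$$
Put $X_g=\|n^{-1}\sum_i\epsilon_ib_i(g)\|$. Symmetrization, conditional on the lower levels, gives
$$\mathbb E\sup_{\|g\|\le r}\|D_j(g)\|^3\le8\,\mathbb E\sup_{\|g\|\le r}X_g^3.$$

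Condition on all the samples, and define the seminorm $|g|_n^2=n^{-1}\sum_{l=1}^q\sum_{i=1}^ng(x_{li})^2$. By induction on $l$,
$$\|\hat u_l(f)-\hat u_l(f')\|\le(L+\dots+L^l)|f-f'|_n.$$
Assumption 2 and Minkowski's inequality then give
$$\frac1n\sum_i\|b_i(g)-b_i(g')\|^2\le\Lambda^2|g-g'|_n^2.$$
By (F1) and the reverse triangle inequality, $X_g$ satisfies the hypothesis of (F2) when it is indexed by the vector $(\Lambda/n)(g(x_{li}))_{l,i}\in\mathbb R^{qn}$. The Gaussian supremum over these vectors, for $\|g\|\le r$, has mean
$$\frac{\Lambda r}n\,\mathbb E\Big\|\sum_{l,i}\zeta_{li}\phi(x_{li})\Big\|\le\Lambda Ur\sqrt{q/n}.$$
This proves (9).

*Step 3: all radii.* First,
$$\sup_g\{S\|g\|-a\|g\|^2/2\}\le S^2/(2a),$$
which has mean at most $C/(an)$.

Next let $r_i=2^i/(a\sqrt n)$. Split the radii into $[0,r_0]$ and the intervals $(r_{i-1},r_i]$. Using $(s-b)_+\le s^3/b^2$ for $s\ge0$ and $b>0$,
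$$\sup_{r\ge0}\Big\{Z(r)-\frac{ar^2}2\Big\}\le Z(r_0)+\sum_{i\ge1}\Big(Z(r_i)-\frac{ar_i^2}8\Big)_+\le Z(r_0)+\sum_{i\ge1}\frac{64Z(r_i)^3}{a^2r_i^4}.$$
By (9), the mean of the right side is at most $C(an)^{-1}\sum_{i\ge0}2^{-i}$. Together with (8), this proves the lemma. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

The argument follows the tracking analyses of [1], [4]. Condition on $V$. None of the constants below depends on $V$.

By dominated convergence, $R$ is Gateaux differentiable. Put $G=L^2U$ and $e_t=v_t-u_1(f_t)$, and write (3) as $f_{t+1}=f_t-\alpha_td_t$. Both step-size choices satisfy $\lambda\alpha_t\le1$. Induction then gives $\lambda\|f_t\|\le G$, and so $\|d_t\|\le2G$. By Assumption 4 and the independence of $\xi_t'$ and $\theta_t$,
$$\big\|\mathbb E[d_t\mid f_t,v_t]-P\nabla R(f_t)\big\|\le LUB\|e_t\|.\tag{10}$$

The difference $e_t-(1-\beta_t)e_{t-1}$ is the conditionally centered version of
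$$(1-\beta_t)\big[h_{\xi_t}(f_t(x_t))-h_{\xi_t}(f_{t-1}(x_t))\big]+\beta_th_{\xi_t}(f_t(x_t)).$$
Therefore $\mathbb E\|e_1\|^2\le\sigma^2$, and for $t\ge2$,
$$\mathbb E\|e_t\|^2\le(1-\beta_t)^2\,\mathbb E\|e_{t-1}\|^2+C(\alpha_{t-1}^2+\beta_t^2).\tag{11}$$

*Theorem 2.* Multiplying (11) by $t^2$ and summing gives $\mathbb E\|e_t\|^2=O(1/t)$.

Let $f_V$ minimize $R$ on $V$, and put $r_t=\mathbb E\|f_t-f_V\|^2$. Since $\|\nabla R(0)\|\le G$, we have $r_1\le G^2/\mu^2$. Strong convexity, (10) and Young's inequality yield
$$r_{t+1}\le(1-\mu\alpha_t)r_t+\frac{C\alpha_t}\mu\mathbb E\|e_t\|^2+4G^2\alpha_t^2\le\Big(1-\frac2{t+t_0}\Big)r_t+\frac{O(1)}{(t+t_0)^2}.$$
Induction gives $r_t=O(1/t)$. Finally, $P\nabla R(f_V)=0$, so Theorem 1(ii) gives
$$\mu\|f_V-f^\star\|\le\|\nabla R(f_V)\|\le\Lambda\omega.$$
Averaging over $V$ completes the proof.

*Proposition 1.* Here (11) gives $\mathbb E\|e_t\|^2\le\sigma^2(1-\delta)^{t-1}+C\delta$. Smoothness and (10) give
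$$\mathbb ER(f_{t+1})\le\mathbb ER(f_t)-\frac\delta2\mathbb E\|P\nabla R(f_t)\|^2+C\delta\,\mathbb E\|e_t\|^2+2L_RG^2\delta^2.$$
Summing over $\lceil\delta^{-2}\rceil$ steps shows that $\mathbb E\|P\nabla R(f_\tau)\|^2=O(\delta)$. Theorem 1(ii) bounds the component $Q\nabla R(f_\tau)$. ∎

## Appendix D: Proof of Theorem 3

The algorithm reads at most $2n_0+1+qKn\le CK^3/\delta$ samples, and $\hat f\in V$. For $0\le k\le K$, define
$$F_k(f)=R(f)+\sum_{j=1}^ka_j\|f-f_{j-1}\|^2,\qquad\Gamma_k=F_k(f_k)-\inf_VF_k.$$
Note that $a_0\Gamma_0\le\delta$ and $a_K\ge A$.

*Step 1: near-minimizers lie near the previous center.* Let $k\ge1$. Since
$$\inf_VF_k\le F_k(f_{k-1})=F_{k-1}(f_{k-1})=\inf_VF_{k-1}+\Gamma_{k-1},\tag{12}$$
every $f\in V$ satisfies
$$a_k\|f-f_{k-1}\|^2=F_k(f)-F_{k-1}(f)\le F_k(f)-\inf_VF_k+\Gamma_{k-1}.\tag{13}$$
This inequality takes the place of strong convexity.

*Step 2: the gaps contract.* The samples of stage $k$ are independent of $f_{k-1}$. Apply Lemma 1 conditionally, with $c=f_{k-1}$ and $a=a_k/9$, and call the supremum $W_k$. Then $\mathbb EW_k\le C/(na_k)$.

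By the choice of $f_k$, every $f\in V$ satisfies
$$F_k(f_k)-F_k(f)\le\frac1{na_k}+2W_k+\frac{a_k}9\big(\|f_k-f_{k-1}\|^2+\|f-f_{k-1}\|^2\big).$$
Apply (13) to both squared norms, and let $F_k(f)$ tend to $\inf_VF_k$. This gives
$$\Gamma_k\le\frac1{na_k}+2W_k+\frac{\Gamma_k+2\Gamma_{k-1}}9.$$
Rearranging and using $a_k=2a_{k-1}$,
$$\mathbb E[a_k\Gamma_k]\le\tfrac12\mathbb E[a_{k-1}\Gamma_{k-1}]+C/n.$$
Hence $\mathbb E[a_k\Gamma_k]\le2^{-k}\delta+C/n$. Put $Y=\sum_{k=0}^K\sqrt{a_k\Gamma_k}$. By Minkowski's inequality and the choice of $n$,
$$(\mathbb EY^2)^{1/2}\le C\big(\sqrt\delta+K/\sqrt n\big)\le C\sqrt\delta.\tag{14}$$

*Step 3: the penalties have small slope at the output.* Taking $f=f_k$ in (13) gives
$$a_k\|f_k-f_{k-1}\|\le\sqrt{a_k\Gamma_k}+\sqrt{2a_{k-1}\Gamma_{k-1}}.$$
Since $\sum_{j=1}^ka_j\le2a_k$, the triangle inequality yields
$$\sum_{j=1}^Ka_j\|\hat f-f_{j-1}\|\le2\sum_{k=1}^Ka_k\|f_k-f_{k-1}\|\le5Y.\tag{15}$$

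*Step 4: the output nearly minimizes every $F_k$.* By (12), $F_j(f_j)\le F_{j-1}(f_{j-1})+\Gamma_j$. Also $F_k\le F_K$. So for $0\le k\le K$,
$$F_k(\hat f)\le F_K(f_K)\le\inf_VF_k+\sum_{j=k}^K\Gamma_j\le\inf_VF_k+\frac{Y^2}{a_k}.\tag{16}$$

*Step 5: choice of scale.* Let $f\in V$ and $d=\|f-\hat f\|$. For each $j$,
$$\|f-f_{j-1}\|^2-\|\hat f-f_{j-1}\|^2\le d^2+2d\|\hat f-f_{j-1}\|.$$
With (15) and (16), this gives, for every $0\le k\le K$,
$$R(\hat f)-R(f)\le\frac{Y^2}{a_k}+10Yd+d^2\sum_{j=1}^ka_j.$$
Choose the largest $k\in\{1,\dots,K\}$ with $a_kd\le Y$, or $k=0$ if there is none. The last term is then at most $2Yd$.

If $k<K$, then $2a_kd>Y$, so $Y^2/a_k\le2Yd$. If $k=K$, then $Y^2/a_k\le Y^2/A$. In both cases,
$$R(\hat f)\le R(f)+14Y\|f-\hat f\|+Y^2/A\qquad(f\in V).\tag{17}$$

*Step 6: from $V$ to $\mathcal H$.* Let $f\in\mathcal H$. Since $\hat f\in V$, both $\|Pf-\hat f\|$ and $\|Qf\|$ are at most $\|f-\hat f\|$. Apply (17) to $Pf$ and use Theorem 1(ii). This proves (6) with $\varepsilon=14Y+\Lambda\omega$. By (14) and Theorem 1(ii), $\mathbb E\varepsilon^2\le C\delta$, which proves (i).

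For (ii), let $s=\|\nabla R(\hat f)\|$ and take $f=\hat f-\nabla R(\hat f)/L_R$ in (6). Smoothness gives
$$\frac{s^2}{2L_R}\le R(\hat f)-R(f)\le\frac{\varepsilon s+\varepsilon^2}{L_R}.$$
Hence $s\le3\varepsilon$. ∎

## Appendix E: Proof of Theorem 4

Both constructions use $\ell_\theta(u)=u$.

*(i)* We use Le Cam's two-point method. Take $\kappa\equiv1$, so that $\mathcal H=\mathbb R$. Let the label $y\in\{-1,1\}$ have mean $\pm\vartheta$, where $\vartheta=3\sqrt\delta\le1/2$, and let
$$h_\xi(t)=\sqrt{1+t^2}-y\sin t.$$
Both problems belong to the class, and
$$R_\pm'(t)=\frac t{\sqrt{1+t^2}}+\lambda t\mp\vartheta\cos t.$$
For $|t|\le1$ we have $|R_+'-R_-'|\ge\vartheta$. For $|t|>1$ we have $|R_+'+R_-'|\ge\sqrt2$. So $R_+'(t)^2+R_-'(t)^2\ge\vartheta^2/2$ for all $t$.

The Kullback–Leibler divergence between the two laws of $y$ is at most $4\vartheta^2$. Suppose $T\le1/(8\vartheta^2)=1/(72\delta)$. By Pinsker's inequality, the two laws of $\hat f$ are then within total variation distance $1/2$. The two mean squared gradients therefore sum to at least $\vartheta^2/4>2\delta$, a contradiction.

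*(ii)* Let $s=\lfloor(8\delta)^{-1/(p+1)}\rfloor$, and divide $[0,1]^p$ into $k=s^p$ cubes $E_i$ of side $1/s$. Define
$$\psi_i(x)=\sqrt s\,\operatorname{dist}(x,\mathbb R^p\setminus E_i),\qquad\kappa(x,x')=\sum_i\psi_i(x)\psi_i(x').$$
Each $\psi_i$ is $\sqrt s$-Lipschitz and attains its maximum $1/(2\sqrt s)$ at the center of $E_i$. At any point, at most one $\psi_i$ is nonzero. Thus $\kappa$ is $1$-Lipschitz and bounded by $1$. The $\psi_i$ form an orthonormal basis of $\mathcal H$, and every $\phi(x)$ is a multiple of one of them.

Let $x$ be uniform on the centers of the cubes, and let $h_\xi(t)=1-\sin t$. This problem belongs to the class. A function $f$ of model order $M$ is orthogonal to at least $k-M$ of the $\psi_i$. For each such $i$,
$$\langle\nabla R(f),\psi_i\rangle=-\frac1{2k\sqrt s}.$$
Hence $\delta\ge(k-\mathbb EM)/(4sk^2)$. Since $8sk\delta\le1$, we conclude that
$$\mathbb EM\ge k/2\ge c_p\delta^{-p/(p+1)}.$$

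Finally, let $\lambda>0$. The Hessians of $R$ in the two constructions are bounded below by $\lambda-\vartheta$ and $\lambda-1/(4sk)$, respectively. Both are at least $\lambda/2$ for small $\delta$. Since $\|\nabla R(f)\|\le(2+\lambda)\|f-f^\star\|$, the last claim follows by replacing $\delta$ with $(2+\lambda)^2\delta$. ∎
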